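\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\id}{Id}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Disc}{\mathbb D}
\newcommand{\transpose}{^{\mathrm T}}
\setlist[enumerate]{label={\textnormal{(\alph*)}}, ref={(\alph*)}, leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Largest Multiplicity of a Real Dominant Root of Delay
Differential-Algebraic Systems: Single-Delay Lossless Propagation in
Arbitrary Dimension}
\author{Claude}
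\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For several classes of time-delay systems, a real characteristic root of
maximal multiplicity is known to be dominant. This paper takes up the converse
question: how multiple can a dominant root be? We consider lossless propagation
systems with one delay, $n$ differential equations, and $m$ difference
equations, whose roots can have multiplicity up to $nm+n+m$. We prove that the
largest multiplicity of a real dominant root exceeds $m$ by a quantity of order
$n\min\{n,\sqrt m\}$, and that every system attaining it has all its roots on
one vertical line. If the root must lead the rest of the spectrum by a gap
$\delta>0$, in units of the inverse delay, the largest multiplicity is of order
$\min\{m+n\sqrt m,\ n+n^2/\delta\}$. Both estimates are two-sided, with absolute
constants. We apply them to output feedback with commensurate delays.
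\end{abstract}

\noindent\emph{Keywords:} Time-delay systems, lossless propagation, dominant
roots, spectral gap, partial pole placement.

\section{Introduction}

When waves travel without distortion between lumped components, as in a circuit
containing ideal transmission lines, integration along characteristics turns the
model into differential equations coupled with difference equations. Background
on such models and on their spectral theory can be found in
\cite{Brayton1968, Hale1993, Niculescu2001}. We study here the single-delay
system
\begin{equation}
\label{System}
\left\{
\begin{aligned}
x'(t) & = A x(t) + B y(t-\tau),\\
y(t) & = C x(t) + D y(t-\tau),
\end{aligned}
\right.
\end{equation}
in which $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $n,m\geq 1$, $\tau>0$, and
the four matrices are real and otherwise arbitrary. Its spectrum is the set of
roots of the characteristic quasipolynomial
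\begin{equation}
\label{Delta}
\Delta(s)=\det\begin{pmatrix} s\id_n-A & -e^{-s\tau}B\\
-C & \id_m-e^{-s\tau}D\end{pmatrix}.
\end{equation}
The rightmost roots govern the decay of solutions. The next definition also
records how far behind the other roots are.

\begin{defn}
Let $\delta\geq 0$. A real root $s_0$ of $\Delta$ is \emph{$\delta$-dominant} if
every root $s\neq s_0$ satisfies $\Real s\leq s_0-\delta/\tau$. A $0$-dominant
root is simply called \emph{dominant}.
\end{defn}

By the P\'olya--Szeg\H{o} bound \citep[Part Three, Problem 206.2]{Polya1998}, no
root of $\Delta$ has multiplicity larger than $nm+n+m$. For $n=m=1$,
\cite{Mazanti2020} showed that a real root of multiplicity $3$ is dominant, an
instance of the \emph{multiplicity-induced-dominancy} (MID) property, and found
that the whole spectrum then lies on the vertical line through that root.
\cite{Boussaada2022} extended both conclusions to single-delay neutral equations
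of any order, which covers $m=1$. When $m\geq2$, several exponentials appear in
$\Delta$ and much less is known. \cite{Fueyo2023} proved MID for the first-order
retarded equation with two delays and gave a numerical counterexample with
three. Roots of intermediate multiplicity have been studied for quasipolynomials
with one exponential, for instance by \cite{BoussaadaIntermediate}.

These works prescribe the multiplicity and then test for dominancy. Since a
multiple root is useful for pole placement only when it is dominant, it is
natural to proceed the other way around.

\begin{defn}
We denote by $\mu_\delta(n,m)$ the largest multiplicity of a real
$\delta$-dominant root among all systems \eqref{System} of dimensions $n$ and
$m$.
\end{defn}

The purpose of this paper is to find the size of $\mu_\delta(n,m)$. The main
result, Theorem~\ref{TheoMain}, states that
\[
\mu_0(n,m)-m\asymp n\min\{n,\sqrt m\},\qquad
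\mu_\delta(n,m)\asymp\min\Bigl\{m+n\sqrt m,\ n+\frac{n^2}{\delta}\Bigr\}
\quad(\delta>0),
\]
where $\asymp$ means equality up to absolute multiplicative constants. For
example, when $m=n$, arbitrary real roots reach multiplicities of order $n^2$,
whereas dominant ones reach order $n^{3/2}$ and no more. The theorem also shows
that the vertical line found by \cite{Mazanti2020} is a general phenomenon: in
every dimension, a real dominant root of multiplicity $\mu_0(n,m)$ forces all
roots to have the same real part. We know of no earlier upper bound for general
$n$ and $m$ that takes dominancy into account. The question resembles the search
for order barriers of stable numerical methods \citep{Dahlquist1956, Wanner1978},
although the stability conditions differ, and for the exact value of
$\mu_0(1,m)$ we use Dahlquist's argument.

Section~\ref{SecExamples} gives two examples that motivate the problem.
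Section~\ref{SecPrelim} reduces it to a question on quasipolynomials and recalls
the case $m=1$. The main result is stated and proved in Section~\ref{SecMain}
and applied to feedback design in Section~\ref{SecAppli}. The estimates and
constructions on which the proof rests are gathered in
Appendix~\ref{SecAppendix}.

\emph{Notation.} We write $X\lesssim Y$ if $X\leq cY$ for an absolute constant
$c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The open right half-plane is
denoted by $\Pi$. In the proofs, $x$ and $y$ stand for real and imaginary parts
of complex variables.

\section{Motivating examples}
\label{SecExamples}

The first example shows why large values of $m$ matter. The second suggests a
formula for $\mu_0(n,m)$ that will turn out to be wrong.

\subsection{Output feedback with commensurate delays}

Let a plant with $n$ states and $q$ outputs be controlled from $N$ stored
measurements:
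\begin{equation}
\label{Feedback}
x'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad
u(t)=\sum_{k=1}^N K_k\,y(t-k\tau).
\end{equation}
The characteristic function of the closed loop is obtained from \eqref{Delta} by
replacing $e^{-s\tau}B$ and $e^{-s\tau}D$ with $B\sum_kK_ke^{-ks\tau}$ and
$D\sum_kK_ke^{-ks\tau}$. It has degree at most $Nq$ in $e^{-s\tau}$ and, by
Lemma~\ref{LemRealization} below, it is also the characteristic function of a
system \eqref{System} with $m=Nq$. The plant thus fixes $n$, while the designer
can increase $m$ at will. One would like to know what this gains.

\subsection{Juxtaposed systems}
\label{SecJuxtaposed}

After normalization, the system with a triple root in \cite{Mazanti2020} has
characteristic function $z-2+e^{-z}(z+2)$. Placing $m-1$ copies of the equation
$y(t)=y(t-1)$ next to it gives
\begin{equation}
\label{Product}
\bigl(z-2+e^{-z}(z+2)\bigr)(1-e^{-z})^{m-1},
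\end{equation}
for which $0$ is a dominant root of multiplicity $m+2$. Starting instead from
Theorem~\ref{TheoKnown} below, one gets $\mu_0(n,m)\geq 2n+m$. This is an
equality when $m=1$ and, as we shall see, when $n=1$. Nevertheless,
Theorem~\ref{TheoMain} shows that coupled systems exceed $2n+m$ by an unbounded
factor.

\section{Preliminary results on quasipolynomials}
\label{SecPrelim}

Let $\Q_{n,m}$ be the set of functions $f(z)=\Phi(z,e^{-z})$, where $\Phi(z,w)$
is a real polynomial of degree at most $n$ in $z$ and at most $m$ in $w$ such
that $\Phi(z,0)$ is monic of degree $n$. The coefficient of $z^n$ in $\Phi$ is
always denoted by $g(w)$. Thus $g(0)=1$, and $f$ is of \emph{retarded type} when
$g\equiv1$. The following is a companion-form realization of the kind used for
two-dimensional systems (see \citealp{Kung1977}).

\begin{lem}
\label{LemRealization}
Fix $\tau>0$ and $s_0\in\mathbb R$. As the matrices in \eqref{System} vary, the
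function $z\mapsto\tau^n\Delta(s_0+z/\tau)$ ranges exactly over $\Q_{n,m}$.
\end{lem}

\begin{proof}
The substitution $\Phi\mapsto\tau^n\Phi(s_0+z/\tau,e^{-s_0\tau}w)$ is a bijection
of the class of polynomials above, so we may take $s_0=0$ and $\tau=1$. Clearly
$\Delta\in\Q_{n,m}$. Conversely, given $\Phi$, let $p(z)=\Phi(z,0)$ and define
the matrix $C$ by
\[
p(z)g(w)-\Phi(z,w)=\sum_{j=1}^m\sum_{k=1}^n C_{jk}w^jz^{k-1}.
\]
Companion forms provide real matrices $A$, $D$ and real vectors $b$, $d$ with
$\det(z\id_n-A)=p(z)$, $\det(\id_m-wD)=g(w)$, and
\[
(z\id_n-A)^{-1}b=\frac{(1,z,\dotsc,z^{n-1})\transpose}{p(z)},\qquad
w\,d\transpose(\id_m-wD)^{-1}=\frac{(w,\dotsc,w^m)}{g(w)}.
\]
For $B=bd\transpose$ and $w=e^{-z}$, Schur's formula gives
\[
\Delta(z)=p(z)g(w)\bigl(1-w\,d\transpose(\id_m-wD)^{-1}C(z\id_n-A)^{-1}b\bigr)
=\Phi(z,w).\qedhere
\]
\end{proof}

Hence $\mu_\delta(n,m)$ is the largest order of vanishing at $0$ of a function
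$f\in\Q_{n,m}$ with no other root in $\{\Real z>-\delta\}$. Without the last
condition, the order $nm+n+m$ is attained. Indeed, it imposes one linear
equation fewer than $\Phi$ has coefficients, and the P\'olya--Szeg\H{o} bound
prevents the coefficient of $z^nw^0$ from vanishing in a nonzero solution.

The case $m=1$ is settled by the following result, due to \cite{Mazanti2020} for
$n=1$ and to \cite{Boussaada2022} in general.

\begin{thm}
\label{TheoKnown}
If $f\in\Q_{n,1}$ vanishes to order $2n+1$ at $0$, then all its roots lie on the
imaginary axis. In particular, $\mu_0(n,1)=2n+1$.
\end{thm}

In that situation $f$ is unique, and the proof uses its explicit form, a
constant multiple of $z^{2n+1}\int_0^1t^n(1-t)^ne^{-zt}\dd t$. We have no such
formula for the extremal functions in general, and so we argue differently.

\section{Dominant roots of largest multiplicity}
\label{SecMain}

We now come to the main result.

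\begin{thm}
\label{TheoMain}
Let $n$ and $m$ be positive integers.
\begin{enumerate}
\item\label{ItemDominant} One has
\[
\mu_0(n,m)-m\asymp n\min\{n,\sqrt m\}.
\]
Moreover, $\mu_0(1,m)=m+2$.
\item\label{ItemGap} For every $\delta>0$, one has
\[
\mu_\delta(n,m)\asymp\min\Bigl\{m+n\sqrt m,\ n+\frac{n^2}{\delta}\Bigr\}.
\]
\item\label{ItemLine} If the quasipolynomial $\Delta$ from \eqref{Delta} has a
real dominant root $s_0$ of multiplicity $\mu_0(n,m)$, then every root $s$ of
$\Delta$ satisfies $\Real s=s_0$.
\end{enumerate}
\end{thm}

\begin{rem}
Each additional difference equation raises the P\'olya--Szeg\H{o} bound by
$n+1$. By \ref{ItemDominant}, once $m$ is much larger than $n^2$, it raises the
multiplicity of a dominant root by only $1$ on average, which juxtaposition
already achieves. By \ref{ItemGap}, a prescribed gap bounds the multiplicity
independently of $m$.
\end{rem}

\begin{rem}
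We have not optimized the implicit constants, and the upper and lower ones are
far apart. The exact value of $\mu_0(n,m)$ for $n,m\geq2$ is not determined
here. The upper bounds use the periodicity of $e^{-z}$ and say nothing about
incommensurate delays.
\end{rem}

The upper bounds come from one observation: for $f\in\Q_{n,m}$, the sequence
$l\mapsto f(z+2\pi il)$ is a polynomial of degree at most $n$, whatever $m$ is.
Proposition~\ref{PropTranslates} turns this into estimates that do not involve
$m$. For the lower bounds, Proposition~\ref{PropConstruction} approximates the
impulse response of a rational filter with a multiple zero by a piecewise
polynomial having the same first moments.

\begin{proof}[Proof of Theorem~\ref{TheoMain}]
\emph{Upper bound in \ref{ItemDominant}.} Let $f\in\Q_{n,m}$ have no root in
$\Pi$ and vanish to order $M$ at $0$, and set $R(z)=\int_z^{z+2\pi i}f'/f$. By
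Lemma~\ref{LemReflection} and Proposition~\ref{PropTranslates}\ref{ItemR}, for
$z=x+iy\in\Pi$,
\begin{equation}
\label{TwoEstimates}
\Real\frac{f'(z)}{f(z)}\geq\frac{Mx}{x^2+y^2}-\frac m2,\qquad
\abs{R(z)}+x\abs{R'(z)}\lesssim\frac{n(n+x)}{x^2}.
\end{equation}
Integrating the first inequality over $y\in[-\pi,\pi]$ gives
\[
2M\arctan(\pi/x)-\pi m\leq\Imag R(x-i\pi).
\]
For $x\geq1$ we have $\arctan(\pi/x)\geq1/x$, and thus $M\lesssim mx+n^2/x+n$.
If $m\leq n^2$, the choice $x=n/\sqrt m$ yields $M\lesssim n\sqrt m$.

It remains to show that $M-m\lesssim n^2$. We integrate against a nonnegative
test function, as is done to bound orders of vanishing of $L$-functions
\citep{Mestre1986}. Let
\[
\chi(z)=\frac{3}{2+\cosh z}\left(\frac{\sinh(z/2)}{z/2}\right)^4.
\]
In the strip $\abs{\Real z}\leq1$, this function is holomorphic and
$\abs{\chi(z)}\lesssim(1+\abs z)^{-4}$. It is nonnegative on the imaginary axis
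and $\chi(0)=1$. The identity
$\sum_{l\in\mathbb Z}(t+\pi l)^{-4}=\sin^{-4}t-\frac23\sin^{-2}t$ shows that
$\sum_{l\in\mathbb Z}\chi(z+2\pi il)=1$, and in particular
$\int_{\mathbb R}\chi(iy)\dd y=2\pi$.

For $\eta\in(0,1]$, the function $G(z)=f'(z+\eta)/f(z+\eta)$ is bounded on
$\overline\Pi$ by Lemma~\ref{LemGrowth}. Moving the line of integration to
$\Real z=1$ and writing $z=1+iy$, we obtain
\[
I:=\int_{\mathbb R}\chi(iy)G(iy)\dd y
=\int_{-\pi}^{\pi}\Bigl(G(z)+\sum_{l\in\mathbb Z}\chi(z+2\pi il)
\bigl[G(z+2\pi il)-G(z)\bigr]\Bigr)\dd y.
\]
The first term integrates to $-iR(1+\eta-i\pi)$. Since
$G(z+2\pi i)-G(z)=R'(z+\eta)$, the bracket has modulus $\lesssim n^2\abs l$ by
\eqref{TwoEstimates}. Hence $\abs I\lesssim n^2$, uniformly in $\eta$. On the
other hand,
\[
\Real I\geq M\int_{\mathbb R}\frac{\eta\,\chi(iy)}{\eta^2+y^2}\dd y-\pi m,
\]
and the right-hand side tends to $\pi(M-m)$ as $\eta\to0$. Thus
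$M-m\lesssim n^2$.

\emph{Upper bound in \ref{ItemGap}.} We have just seen that
$\mu_\delta(n,m)\leq\mu_0(n,m)\lesssim m+n\sqrt m$. If $f\in\Q_{n,m}$ vanishes
to order $M\geq1$ at $0$ and has no other root with $\Real z>-\delta$, then
$f(\cdot-\delta)$ belongs to $\Q_{n,m}$ and has $\delta$ as its only root in
$\Pi$. Proposition~\ref{PropTranslates}\ref{ItemSum} gives
$M\delta\lesssim n(n+\delta)$.

\emph{Lower bounds.} For $\delta\geq0$, with the convention $1/0=+\infty$, let
\[
X=\min\Bigl\{\max\{m,\,2^{-9}n\sqrt m\},\ \frac{n^2}{32\delta}\Bigr\}.
\]
The function $z^n$ shows that $\mu_\delta(n,m)\geq n$. If $X\geq n$,
Proposition~\ref{PropConstruction} applies with $M=\lfloor X\rfloor$. In all
cases, $\mu_\delta(n,m)\geq\max\{n,X/2\}$. This completes the proof of
\ref{ItemGap}, and it also gives $\mu_0(n,m)\geq cn\sqrt m$ with $c=2^{-10}$.

Multiplication by $(1-e^{-z})^{m-m'}$ shows that
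$\mu_0(n,m)-m\geq\mu_0(n,m')-m'$ for $1\leq m'\leq m$. If $n\geq2/c$, take
$m'=\min\{m,\lfloor c^2n^2/4\rfloor\}$. Then $m'\leq\frac c2n\sqrt{m'}$, so that
\[
\mu_0(n,m)-m\geq\tfrac c2\,n\sqrt{m'}\gtrsim n\min\{n,\sqrt m\}.
\]
If $n<2/c$, the function $z^n(1-e^{-z})^m$ gives
$\mu_0(n,m)-m\geq n\gtrsim n^2$.

\emph{The case $n=1$.} By \eqref{Product}, $\mu_0(1,m)\geq m+2$. For the
converse we follow \cite{Dahlquist1956}. Let $f\in\Q_{1,m}$ have no root in
$\Pi$ and put $\zeta=\tanh(z/2)$, so that $e^{-z}=(1-\zeta)/(1+\zeta)$. Near
$0$,
\[
(1+\zeta)^mf(z)=2\alpha(\zeta)\sum_{k\geq0}\frac{\zeta^{2k+1}}{2k+1}
+\beta(\zeta),\qquad
\alpha(\zeta)=(1+\zeta)^mg\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr),
\]
where $\alpha$ and $\beta$ are real polynomials of degree at most $m$. By
Lemma~\ref{LemGrowth}, $\alpha$ has no root in $\Pi$. As $\alpha(1)>0$, its
coefficients are nonnegative and not all zero. The coefficients of $\zeta^{m+1}$
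and $\zeta^{m+2}$ in the above expansion therefore have a positive sum, and $f$
vanishes to order at most $m+2$. This completes the proof of
\ref{ItemDominant}.

\emph{Proof of \ref{ItemLine}.} We use a symmetrization of Hermite--Biehler
type. Let $f(z)=\tau^n\Delta(s_0+z/\tau)$, $M=\mu_0(n,m)$, and
$f^*(z)=(-1)^Me^{-mz}f(-z)$. The quotient $f^*/f$ is holomorphic near $0$, where
it takes the value $1$, and has modulus at most $1$ in $\Pi$ by
Lemma~\ref{LemReflection}.

Suppose that $f^*\neq f$. By the maximum principle, $\abs{f^*/f}<1$ in $\Pi$.
Hence $f-f^*$ has no root in $\Pi$, and it vanishes to order at least $M+1$ at
$0$. Write $e^{mz}(f(z)-f^*(z))=h(z,e^z)$, where $h(z,\xi)$ is a real polynomial
of exact degrees $n'\leq n$ in $z$ and $m'\leq m$ in $\xi$. A theorem of
Pontryagin \citep[Theorem 13.1]{Bellman1963} states that, if the coefficient of
$z^{n'}\xi^{m'}$ in such a polynomial is zero, then $h(z,e^z)$ has roots with
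arbitrarily large real part. That coefficient is therefore nonzero, and a
constant multiple of $z^{n-n'}e^{-m'z}h(z,e^z)$ belongs to $\Q_{n,m}$. This
contradicts the definition of $M$.

Thus $f^*=f$, and the set of roots of $f$ is invariant under $z\mapsto-z$. As it
does not meet $\Pi$, it lies on the imaginary axis.
\end{proof}

\begin{rem}
The order $n\sqrt m$ does not require neutral terms or roots accumulating on a
vertical line. For $n\geq2$ and $m\geq2^{18}$,
Proposition~\ref{PropConstruction} gives a quasipolynomial of retarded type with
a real root of multiplicity $\lfloor2^{-9}n\sqrt m\rfloor$ which is
$\delta$-dominant for $\delta=16n/\sqrt m$.
\end{rem}

\section{Application to output feedback with commensurate delays}
\label{SecAppli}

We return to \eqref{Feedback}. Theorem~\ref{TheoMain} limits the gap by which an
assigned multiple root can lead the rest of the spectrum, and for scalar plants
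an explicit controller reaches this limit up to a constant.

\begin{prop}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $c_0$ with the following property. If the
closed loop \eqref{Feedback} has a real $\delta$-dominant root of multiplicity
$M\geq c_0n$, then $\delta\leq c_0n^2/M$, whatever the gains and the numbers of
inputs, outputs, and delays.
\item Let $a\in\mathbb R$, let $M\geq2$ be an integer, and set
$\theta_M=\sum_{k=1}^{M-1}(1-e^{-2k/M})/k$. For the scalar plant $x'=ax+u$ with
output $y=(x,u)\transpose$, there is a feedback as in \eqref{Feedback}, with
$N=M-1$, for which $s_0=a-\theta_M/\tau$ is a $(1/M)$-dominant root of
multiplicity $M$.
\end{enumerate}
\end{prop}

\begin{proof}
The first part follows from $M\lesssim n+n^2/\delta$. For the second, take $f$,
$T$, and $\xi$ from Lemma~\ref{LemScalar}, with $z=\tau(s-s_0)$, and note that
$T(1)=\theta_M$. The transfer function $(T(\xi)-T(1))/\tau$ is a rational
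function of $e^{-s\tau}$ of degree $M-1$ which vanishes when that variable is
$0$. It is therefore realized by a law
$u(t)=\sum_{k=1}^{M-1}\bigl(\alpha_kx(t-k\tau)+\beta_ku(t-k\tau)\bigr)$. Since
$\tau(s-a)=z-T(1)$, the characteristic function of the closed loop is
$f(z)/\tau$.
\end{proof}

This controller is stabilizing when $a\tau<\theta_M$. As $M\to+\infty$, the
number $\theta_M$ tends to $\int_0^2(1-e^{-t})t^{-1}\dd t\approx1.319$.

\begin{thebibliography}{99}

\bibitem[Bellman and Cooke(1963)]{Bellman1963}
Bellman, R. and Cooke, K.L. (1963).
\emph{Differential-difference equations}. Academic Press, New York.

\bibitem[Boussaada et~al.(2022a)]{Boussaada2022}
Boussaada, I., Mazanti, G., and Niculescu, S.I. (2022a).
The generic multiplicity-induced-dominancy property from retarded to neutral
delay-differential equations: When delay-systems characteristics meet the zeros
of Kummer functions. \emph{C. R. Math. Acad. Sci. Paris}, 360, 349--369.

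\bibitem[Boussaada et~al.(2022b)]{BoussaadaIntermediate}
Boussaada, I., Mazanti, G., Niculescu, S.I., and Benarab, A. (2022b).
MID property for delay systems: Insights on spectral values with intermediate
multiplicity. arXiv:2209.06757.

\bibitem[Brayton(1968)]{Brayton1968}
Brayton, R.K. (1968).
Small-signal stability criterion for electrical networks containing lossless
transmission lines. \emph{IBM J. Res. Develop.}, 12(6), 431--440.

\bibitem[Cherry and Eremenko(2011)]{Cherry2011}
Cherry, W. and Eremenko, A. (2011).
Landau's theorem for holomorphic curves in projective space and the Kobayashi
metric on hyperplane complements. \emph{Pure Appl. Math. Q.}, 7(1), 199--221.

\bibitem[Dahlquist(1956)]{Dahlquist1956}
Dahlquist, G. (1956).
Convergence and stability in the numerical integration of ordinary differential
equations. \emph{Math. Scand.}, 4, 33--53.

\bibitem[Fueyo et~al.(2023)]{Fueyo2023}
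Fueyo, S., Mazanti, G., Boussaada, I., Chitour, Y., and Niculescu, S.I. (2023).
On the pole placement of scalar linear delay systems with two delays.
arXiv:2204.12821.

\bibitem[Hale and Verduyn~Lunel(1993)]{Hale1993}
Hale, J.K. and Verduyn~Lunel, S.M. (1993).
\emph{Introduction to functional-differential equations}. Springer, New York.

\bibitem[Korenblum(1975)]{Korenblum1975}
Korenblum, B. (1975).
An extension of the Nevanlinna theory. \emph{Acta Math.}, 135, 187--219.

\bibitem[Kung et~al.(1977)]{Kung1977}
Kung, S.Y., L\'evy, B.C., Morf, M., and Kailath, T. (1977).
New results in 2-D systems theory, part II. \emph{Proc. IEEE}, 65(6), 945--961.

\bibitem[Lewis(1994)]{Lewis1994}
Lewis, J.L. (1994).
Picard's theorem and Rickman's theorem by way of Harnack's inequality.
\emph{Proc. Amer. Math. Soc.}, 122(1), 199--206.

\bibitem[Mazanti et~al.(2020)]{Mazanti2020}
Mazanti, G., Boussaada, I., Niculescu, S.I., and Chitour, Y. (2020).
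Effects of roots of maximal multiplicity on the stability of some classes of
delay differential-algebraic systems: The lossless propagation case.
arXiv:2002.00078.

\bibitem[Mestre(1986)]{Mestre1986}
Mestre, J.F. (1986).
Formules explicites et minorations de conducteurs de vari\'et\'es alg\'ebriques.
\emph{Compositio Math.}, 58(2), 209--232.

\bibitem[Niculescu(2001)]{Niculescu2001}
Niculescu, S.I. (2001).
\emph{Delay effects on stability: A robust control approach}. Springer, London.

\bibitem[P\'olya and Szeg\H{o}(1998)]{Polya1998}
P\'olya, G. and Szeg\H{o}, G. (1998).
\emph{Problems and theorems in analysis. I}. Springer, Berlin.

\bibitem[Ransford(1995)]{Ransford1995}
Ransford, T. (1995).
\emph{Potential theory in the complex plane}. Cambridge University Press.

\bibitem[Szeg\H{o}(1975)]{Szego1975}
Szeg\H{o}, G. (1975).
\emph{Orthogonal polynomials}, 4th edition. American Mathematical Society.

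\bibitem[Wanner et~al.(1978)]{Wanner1978}
Wanner, G., Hairer, E., and N{\o}rsett, S.P. (1978).
Order stars and stability theorems. \emph{BIT}, 18, 475--489.

\end{thebibliography}

\appendix

\section{Technical results}
\label{SecAppendix}

This appendix contains three elementary lemmas, then the estimate behind the
upper bounds, and finally the constructions behind the lower bounds.

\subsection{Elementary properties}

\begin{lem}
\label{LemGrowth}
Let $f\in\Q_{n,m}$ have finitely many roots in $\Pi$. Then $g$ has no root in
the open unit disc. For each $\eta>0$, the functions $f(z)/z^n$, $z^n/f(z)$, and
$f'(z)/f(z)$ are bounded for $\Real z\geq\eta$ and $\abs z$ large. Moreover,
$f'(z)/f(z)\to0$ as $\Real z\to+\infty$, uniformly in $\Imag z$.
\end{lem}

\begin{proof}
As the integer $l$ tends to $+\infty$, $f(z+2\pi il)/(2\pi il)^n$ converges
locally uniformly to $g(e^{-z})$. Since $g(0)=1$, Hurwitz's theorem gives the
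first claim. The others follow from $f(z)=z^n\bigl(g(e^{-z})+O(1/\abs z)\bigr)$
and $f'(z)=z^nO(e^{-\Real z}+1/\abs z)$, valid for $z\in\Pi$ with
$\abs z\geq1$.
\end{proof}

\begin{lem}
\label{LemReflection}
Let $f\in\Q_{n,m}$ have no root in $\Pi$ and vanish to order $M$ at $0$. Then,
for $z\in\Pi$,
\[
\abs{e^{-mz}f(-z)}\leq\abs{f(z)},\qquad
\Real\frac{f'(z)}{f(z)}\geq M\Real\frac1z-\frac m2.
\]
\end{lem}

\begin{proof}
Let $F(z)=f(z)/z^M$ and fix $x>0$. The function
$\Psi(\zeta)=e^{-m\zeta}F(x-\zeta)/F(x+\zeta)$ is holomorphic on $\overline\Pi$.
It is bounded there by Lemma~\ref{LemGrowth}, because
$e^{-m\zeta}f(x-\zeta)=O(\abs\zeta^n)$ at infinity. As $F$ is real,
$\abs\Psi=1$ on the imaginary axis, and hence $\abs\Psi\leq1$ in $\Pi$. Letting
$x\to0$ gives the first inequality. Differentiating $\log\abs{\Psi(t+iy)}$ at
$t=0$ gives $-m-2\Real(F'/F)(x+iy)\leq0$, which is the second.
\end{proof}

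The third lemma is a discrete inequality of Remez type.

\begin{lem}
\label{LemRemez}
Let $\varepsilon\in(0,1)$, $\Lambda\geq2n/\varepsilon$, and let $E$ be a set of
at least $\varepsilon\Lambda$ integers in $[-\Lambda,\Lambda]$. Every complex
polynomial $p$ of degree at most $n$ satisfies
\[
\max_{[-2\Lambda,2\Lambda]}\abs p\leq(12e/\varepsilon)^n\max_E\abs p.
\]
\end{lem}

\begin{proof}
The set $E$ contains $n+1$ points whose successive gaps are at least
$d=\lfloor(\#E-1)/n\rfloor\geq\varepsilon\Lambda/(2n)$. On
$[-2\Lambda,2\Lambda]$, the moduli of the associated Lagrange basis polynomials
add up to at most
\[
\sum_{k=0}^n\frac{(3\Lambda)^n}{d^n\,k!\,(n-k)!}=\frac{(6\Lambda/d)^n}{n!}
\leq(12e/\varepsilon)^n.\qedhere
\]
\end{proof}

\subsection{Comparison of vertical translates}

If $f$ has no root in $\Pi$, its translates $f(\cdot+2\pi il)$ define a
holomorphic curve in projective $n$-space that omits infinitely many hyperplanes
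in general position. Such curves satisfy a Landau--Schottky theorem due to
Dufresnoy, which \cite{Cherry2011} made effective by the potential-theoretic
method of Eremenko and Sodin. Their constants grow faster than exponentially
with $n$, whereas we need the exact order in $n$. We obtain it by averaging over
many translates. The use of Harnack's inequality is in the spirit of
\cite{Lewis1994}, and Step~2 below parallels the growth estimates for harmonic
functions with a one-sided logarithmic bound in \cite{Korenblum1975}. Standard
facts of potential theory are taken from \cite{Ransford1995}.

\begin{prop}
\label{PropTranslates}
Let $f\in\Q_{n,m}$.
\begin{enumerate}
\item\label{ItemSum} If the roots of $f$ in $\Pi$, repeated according to
multiplicity, are real numbers $\rho_1\leq\dotsb\leq\rho_J$, then
$\rho_1+\dotsb+\rho_J\lesssim n(n+\rho_J)$.
\item\label{ItemR} If $f$ has no root in $\Pi$, then
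$R(z)=\int_z^{z+2\pi i}f'/f$ satisfies, for $x=\Real z>0$,
\[
\abs{R(z)}+x\abs{R'(z)}\lesssim\frac{n(n+x)}{x^2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to prove the estimates for $f(\cdot+\eta)$, with $\eta>0$ small, and
then let $\eta\to0$. By Lemma~\ref{LemGrowth}, we may thus assume that
\begin{equation}
\label{LowerF}
\abs{f(z)}/(1+\abs z)^n\text{ is bounded away from $0$ in $\Pi$ outside any
neighborhood of the $\rho_j$.}
\end{equation}
We treat both cases together, setting $\rho=\rho_J$ in \ref{ItemSum} and
$\rho=0$ in \ref{ItemR}.

Equip $\Pi$ with the hyperbolic metric $\abs{\mathrm dz}/\Real z$. Its distance
$d$ satisfies
\begin{equation}
\label{Distance}
\sinh\frac{d(z,\zeta)}2=\frac{\abs{z-\zeta}}{2\sqrt{\Real z\Real\zeta}},\qquad
\tanh\frac{d(z,\zeta)}2=\frac{\abs{z-\zeta}}{\abs{\overline z+\zeta}}.
\end{equation}
Let $\Disc(z,t)$ be the open hyperbolic disc of center $z$ and radius $t$, and
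let $a_t$ be its hyperbolic area. Set
\[
\varepsilon=\frac{a_1}{2\cdot5^8a_2},\qquad K=n\log(12e/\varepsilon)\asymp n,
\]
and let $\Lambda\geq2(n+\rho)/\varepsilon$ be an integer. For integers $l$ with
$\abs l\leq\Lambda$, define on $\Pi$
\[
u_l(z)=\log\abs{f(z+2\pi il)},\qquad U=\max_{\abs l\leq\Lambda}u_l,\qquad
v_l=U-u_l\geq0.
\]
The function $U$ is finite and subharmonic. Lemma~\ref{LemRemez}, applied to
$p(t)=\Phi(z+2\pi it,e^{-z})$, shows that, for every $z\in\Pi$,
\begin{equation}
\label{Remez}
\#\{l\mid v_l(z)>K\}<\varepsilon\Lambda,\qquad
U(z+2\pi il)\leq U(z)+K\quad(\abs l\leq\Lambda).
\end{equation}

\emph{Step 1: on each unit disc, $U$ is within $3K$ of a harmonic function.} We
claim that
\begin{equation}
\label{Sigma}
\sigma:=\sup_{z\in\Pi}\ \min_{\abs l\leq\Lambda}\ \sup_{\Disc(z,1)}v_l\leq3K.
\end{equation}
Call $l$ \emph{admissible} at $z$ if $u_l$ is harmonic on $\Disc(z,3)$. If
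neither $l$ nor $l'$ is admissible, that disc contains points $\rho_j-2\pi il$
and $\rho_{j'}-2\pi il'$, and \eqref{Distance} gives
$\pi\abs{l-l'}\leq\rho\sinh3$. So at most $1+4\rho\leq\Lambda$ indices fail to
be admissible, and at least $\Lambda$ are admissible.

For an admissible $l$, the disc $\Disc(z,1)+2\pi il$ avoids all the discs
$\Disc(\rho_j,1)$. By \eqref{LowerF} and the bound
$f(\zeta)=O((1+\abs\zeta)^n)$ in $\Pi$, the function $v_l$ is then bounded on
$\Disc(z,1)$ by a constant depending only on $f$ and $\Lambda$. Hence
$\sigma<+\infty$.

Next, if $u_l$ is harmonic on $\Disc(z_1,1)$ and $d(z_1,z_2)\leq1/2$, then
\begin{equation}
\label{Chain}
v_l(z_2)+\sigma\leq5\bigl(v_l(z_1)+\sigma\bigr).
\end{equation}
Indeed, choose $k$ with $v_k\leq\sigma$ on $\Disc(z_1,1)$. There $u_k$ is
finite, hence harmonic, and the harmonic function
$u_k-u_l+\sigma=v_l+\sigma-v_k$ lies between $v_l\geq0$ and $v_l+\sigma$. By
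Harnack's inequality, its value at $z_2$ is at most
$\frac{\tanh(1/2)+\tanh(1/4)}{\tanh(1/2)-\tanh(1/4)}<4$ times its value at
$z_1$, and \eqref{Chain} follows.

Now fix $z\in\Pi$. Integrating the first inequality of \eqref{Remez} over
$\Disc(z,2)$, we find an admissible $l$ for which $\{v_l>K\}\cap\Disc(z,2)$ has
area at most $\varepsilon a_2$. In particular, $v_l\leq K$ at some point of
$\Disc(z,2)$, and eight applications of \eqref{Chain} along a geodesic give
$v_l\leq5^8(K+\sigma)$ on all of $\Disc(z,2)$. The function $v_l$ is subharmonic
there, so its value at $\zeta\in\Disc(z,1)$ is at most its hyperbolic mean over
$\Disc(\zeta,1)$:
\[
v_l(\zeta)\leq K+\frac{\varepsilon a_2}{a_1}\,5^8(K+\sigma)
=K+\frac{K+\sigma}2.
\]
Since $z$ is arbitrary, $\sigma\leq K+(K+\sigma)/2$, which proves \eqref{Sigma}.

\emph{Step 2: a harmonic majorant on a disc tangent to the axis.} Fix
$y\in\mathbb R$, let $z_*=\Lambda+iy$, and let $\Omega$ be the Euclidean disc of
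center $z_*$ and radius $\Lambda$. We show that there is a harmonic function
$h\geq U$ on $\Omega$ such that
\begin{equation}
\label{Majorant}
h(z_*)-u_0(z_*)\lesssim n.
\end{equation}

Let $\nu$ be the Riesz measure of $U$. By \eqref{Sigma}, on each $\Disc(z,1)$ it
is also the Riesz measure of a subharmonic function with values in $[0,3K]$. The
Poisson--Jensen formula gives
\begin{equation}
\label{LocalMass}
\int_{\Disc(z,1)}\log\frac{\tanh(1/2)}{\tanh(d(z,\zeta)/2)}\dd\nu(\zeta)\leq3K,
\qquad\text{and hence}\qquad\nu\bigl(\Disc(z,\tfrac12)\bigr)\lesssim n.
\end{equation}
The Green function of $\Omega$ with pole $z_*$ is
$\Gamma(\zeta)=\log(\Lambda/\abs{\zeta-z_*})$. By \eqref{Distance},
$\Gamma(\zeta)\leq-\log\tanh(d(z_*,\zeta)/2)$, so \eqref{LocalMass} shows that
the integral of $\Gamma$ against $\nu$ over $\Disc(z_*,\frac12)$ is
$\lesssim n$. On the rest of $\Omega$ we have $\abs{\zeta-z_*}\gtrsim\Lambda$,
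and so
\[
\Gamma(\zeta)\leq\frac{\Lambda-\abs{\zeta-z_*}}{\abs{\zeta-z_*}}
\lesssim\frac{\Real\zeta}{\Lambda}.
\]
For $j\geq0$, the points of $\Omega$ with
$2^{-j}\Lambda\leq\Real\zeta<2^{1-j}\Lambda$ satisfy
$\abs{\Imag\zeta-y}\leq2^{1-j/2}\Lambda$. They can be covered by
$\lesssim2^{j/2}$ hyperbolic discs of radius $1/2$. Therefore
\[
\int_\Omega\Gamma\dd\nu\lesssim n+n\sum_{j\geq0}2^{-j}2^{j/2}\lesssim n.
\]
Adding to $U$ the Green potential of $\nu$ in $\Omega$, we obtain a harmonic
function $h\geq U$ with $h(z_*)-U(z_*)\lesssim n$.

To get \eqref{Majorant}, it remains to bound $v_0(z_*)$. Choose $l$ with
$u_l(z_*)=U(z_*)$. By \eqref{Remez},
$v_0(z_*+2\pi il)=U(z_*+2\pi il)-U(z_*)\leq K$. The vertical segment from
$z_*+2\pi il$ to $z_*$ has hyperbolic length at most $2\pi$, and $u_0$ is
harmonic within distance $1$ of it because $\Lambda/e>\rho$. Thirteen
applications of \eqref{Chain} give $v_0(z_*)\lesssim n$, as required.

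\emph{Step 3: proof of \ref{ItemSum}.} Take $y=0$ and
$\Lambda=\lceil2(n+\rho)/\varepsilon\rceil$. The function $h-u_0$ is nonnegative
and superharmonic on $\Omega$, so it is at least the Green potential of the
roots of $f$ in $\Omega$. Evaluating at $z_*=\Lambda$, we get
\[
\sum_{j=1}^J\frac{\rho_j}\Lambda\leq\sum_{j=1}^J\log\frac\Lambda{\Lambda-\rho_j}
\leq h(z_*)-u_0(z_*)\lesssim n.
\]

\emph{Step 4: proof of \ref{ItemR}.} In this case $h-u_0$ is nonnegative and
harmonic on $\Omega$. For $0<x\leq\Lambda$, Harnack's inequality and
\eqref{Majorant} give
\[
v_0(x+iy)\leq(h-u_0)(x+iy)\leq\frac{2\Lambda}x(h-u_0)(z_*)
\lesssim\frac{n\Lambda}x,
\]
and $y$ is arbitrary. Let $R_l(z)=\int_z^{z+2\pi il}f'/f$. If
$\abs l\leq\Lambda$, then $\Real R_l(z)=u_l(z)-u_0(z)$ lies between
$-v_0(z+2\pi il)$ and $v_0(z)$. Given $z=x+iy\in\Pi$ and $l\in\mathbb Z$, choose
$\Lambda=\lceil2n/\varepsilon+\abs l+x\rceil$. We obtain the first of the
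estimates
\begin{equation}
\label{Rl}
\abs{\Real R_l(z)}\lesssim\frac{n(n+\abs l+x)}x,\qquad
\abs{R_l'(z)}\lesssim\frac{n(n+\abs l+x)}{x^2}.
\end{equation}
The second follows by the gradient estimate for harmonic functions on the
Euclidean disc of center $z$ and radius $x/2$.

Let $q=\lceil n+x\rceil$. We have $R_q(z)=\sum_{l=0}^{q-1}R(z+2\pi il)$ and, for
$0\leq l<q$,
\[
\abs{R(z+2\pi il)-R(z)}=\abs{R_l(z+2\pi i)-R_l(z)}\lesssim\frac{n(n+x)}{x^2}.
\]
Consequently,
\[
\abs{\Real R(z)}\lesssim\frac{\abs{\Real R_q(z)}}q+\frac{n(n+x)}{x^2}
\lesssim\frac{n(n+x)}{x^2}.
\]
The gradient estimate now gives $\abs{R'(z)}\lesssim n(n+x)/x^3$. Finally,
$R(z+t)\to0$ as $t\to+\infty$ by Lemma~\ref{LemGrowth}, and integrating $R'$
along this half-line gives the bound on $\abs{R(z)}$.
\end{proof}

\subsection{Construction of multiple dominant roots}

For $n=1$, the construction is explicit.

\begin{lem}
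\label{LemScalar}
Let $M\geq1$ be an integer, $\beta=e^{-2/M}$, and
\[
\xi=\frac{1-e^{-z}}{1-\beta e^{-z}},\qquad
T(\xi)=\sum_{k=1}^{M-1}\frac{1-\beta^k}k\,\xi^k,\qquad
f(z)=(1-\beta e^{-z})^{M-1}\bigl(z-T(\xi)\bigr).
\]
Then $f\in\Q_{1,M}$, and its only root with $\Real z>-1/M$ is $0$, which has
multiplicity $M$.
\end{lem}

\begin{proof}
The first claim is clear. Let $\Real z>-1/M$ and $w=\sqrt\beta\,e^{-z}$. Then
$\abs w<1$, so $\sqrt\beta\,\xi=(\sqrt\beta-w)/(1-\sqrt\beta\,w)$ has modulus
less than $1$, and
\[
\abs{T(\xi)}\leq\sum_{k=1}^{M-1}\frac{2\sinh(k/M)}k\leq2\sinh1<\pi.
\]
A root must therefore lie in the half-strip $\Real z>-1/M$,
$\abs{\Imag z}<\pi$. There $e^{-z}\notin(-\infty,0]$, so
$\xi\notin[1,1/\beta]$. Moreover $z=\int_\beta^1\xi(1-t\xi)^{-1}\dd t$, since
both sides are holomorphic in the half-strip and agree near $0$. Hence
\[
z-T(\xi)=\xi^M\int_\beta^1\frac{t^{M-1}}{1-t\xi}\dd t.
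\]
The integral is nonzero, because the integrand has constant sign if $\xi$ is
real, and its imaginary part has constant sign otherwise. Finally, $\xi$
vanishes in the half-strip only at $z=0$, and to first order.
\end{proof}

\begin{prop}
\label{PropConstruction}
Let $M\geq n$ be an integer and assume that $m\geq\min\{M,\,2^{17}M^2/n^2\}$.
Then there is $f\in\Q_{n,m}$ whose only root with $\Real z>-n^2/(32M)$ is $0$,
with multiplicity $M$. If $n\geq2$ and $m\geq2^{17}M^2/n^2$, then $f$ can be
taken of retarded type.
\end{prop}

\begin{proof}
For $n=1$ the hypothesis reads $m\geq M$, and Lemma~\ref{LemScalar} applies. Let
$n\geq2$ and $r=n^2/(32M)$. We work in
$\mathcal H=L^2((0,+\infty),e^{-2rt}\dd t)$, with norm $\norm\cdot$. Let
$\mathcal P\subset\mathcal H$ be the space of polynomials of degree less than
$M$, let $P$ be the orthogonal projection onto $\mathcal P$, and let
$\omega(t)=\lceil t\rceil$. All operators below preserve real functions.

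\emph{Step 1: a rational model.} By the Paley--Wiener theorem, the transform
\[
\widehat\varphi(z)=\int_0^{+\infty}\varphi(t)e^{-zt}e^{-2rt}\dd t
\]
is a constant multiple of a unitary map from $\mathcal H$ onto the Hardy space
$H^2$ of $\{\Real z>-r\}$. Let $\kappa\in\mathcal P$ be defined by
$\langle p,\kappa\rangle=p(0)$ for all $p\in\mathcal P$. If $L_k$ denotes the
Laguerre polynomials, the functions $\sqrt{2r}L_k(2rt)$, $0\leq k<M$, form an
orthonormal basis of $\mathcal P$. Since $L_k(0)=1$, we get
$\norm\kappa=\sqrt{2rM}=n/4$.

The function $1-\widehat\kappa$ is rational, equals $1$ at infinity, and has its
only pole at $-2r$, of order at most $M$. By the definition of $\kappa$, it
vanishes to order at least $M$ at $0$. Thus
\[
1-\widehat\kappa(z)=\Theta(z):=\Bigl(\frac z{z+2r}\Bigr)^M,
\]
which is a Blaschke product for $\{\Real z>-r\}$.

Define $W\varphi(t)=\varphi(t)-\int_0^t\kappa(t-t')\varphi(t')\dd t'$, so that
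$\widehat{W\varphi}=\Theta\widehat\varphi$. Then $W$ is an isometry of
$\mathcal H$. Its range consists of the functions whose transform vanishes to
order at least $M$ at $0$, that is, of $\mathcal P^\perp$. Hence $WW^*=\id-P$.
We claim that, whenever $\omega\psi\in\mathcal H$,
\begin{equation}
\label{Causal}
\abs{\widehat{W^*\psi}(z)}\leq\sqrt2\,\norm{\omega\psi}\qquad(\Real z>-r).
\end{equation}
Indeed, $\widehat{W^*\psi}(z)=\langle\psi,We_z\rangle$, where
$e_z(t)=e^{-\overline zt}$. As $W$ is a causal isometry, for every $j\geq1$,
\[
\int_0^j\abs{We_z}^2e^{-2rt}\dd t\leq\int_0^j\abs{e_z}^2e^{-2rt}\dd t\leq j.
\]
Summation by parts gives $\norm{\omega^{-1}We_z}^2\leq\sum_{j\geq1}j^{-2}<2$,
and \eqref{Causal} follows from the Cauchy--Schwarz inequality.

\emph{Step 2: approximation by piecewise polynomials.} For $p\in\mathcal P$, let
$S_\infty p$ coincide on each interval $(j,j+1)$, $j\geq0$, with the unweighted
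$L^2(j,j+1)$-projection of $p$ onto the polynomials of degree less than $n$. We
have
\begin{align}
\int_j^{j+1}\abs{p-S_\infty p}^2\dd t
&\leq\frac1{(2n)!}\int_j^{j+1}(t-j)^n(j+1-t)^n\abs{p^{(n)}}^2\dd t,
\label{Legendre}\\
\int_0^{+\infty}t^n\abs{p^{(n)}}^2e^{-2rt}\dd t&\leq(2rM)^n\norm p^2.
\label{Laguerre}
\end{align}
Both follow by expanding $p$ and using two classical facts \citep{Szego1975}.
The $n$-th derivatives of the orthonormal Legendre polynomials on $(0,1)$, of
degrees $k\geq n$, are orthogonal for the weight $t^n(1-t)^n$, with squared
norms $(k+n)!/(k-n)!\geq(2n)!$. Those of the $L_k$ are orthogonal for the weight
$t^ne^{-t}$, with squared norms $k!/(k-n)!\leq k^n$.

On $(j,j+1)$, one has $(t-j)(j+1-t)\leq t/\omega(t)$, and the weight $e^{-2rt}$
varies by a factor $e^{2r}\leq e^{n/16}$. Since $\omega^2\leq\omega^n$ and
$(2n)!\geq(2n/e)^{2n}$, inequalities \eqref{Legendre} and \eqref{Laguerre} give
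\[
\norm{\omega(p-S_\infty p)}^2\leq e^{n/16}\frac{(n^2/16)^n}{(2n)!}\norm p^2
\leq\Bigl(\frac{e^{33/16}}{64}\Bigr)^n\norm p^2\leq8^{-n}\norm p^2
\leq\frac{\norm p^2}{16n^2}.
\]

If $m<2^{17}M^2/n^2$, then $m\geq M$ and we set $S=S_\infty$. Otherwise we set
$Sp=\mathbf 1_{(0,m)}S_\infty p$, and we must also estimate the tail. The
recurrence $tL_k=-(k+1)L_{k+1}+(2k+1)L_k-kL_{k-1}$ shows that multiplication by
$t$, on polynomials of degree less than $2M$, has norm at most
$t_0=4M/r=2^7M^2/n^2$ in $\mathcal H$. So $\norm{t^Mp}\leq t_0^M\norm p$ for
$p\in\mathcal P$. For $t\geq m$ we have $\omega(t)\leq2t^Mm^{1-M}$. As
$m\geq2^{10}t_0$ and $M\geq2$,
\[
\norm{\omega p\,\mathbf 1_{(m,+\infty)}}\leq2t_0\,2^{-10(M-1)}\norm p
\leq\frac{\norm p}{n^2}.
\]
In both cases,
\begin{equation}
\label{Approx}
\norm{\omega(p-Sp)}\leq\norm p/n\qquad(p\in\mathcal P).
\end{equation}

\emph{Step 3: exact matching of the moments.} By \eqref{Approx}, the operator
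$\id-PS$ has norm at most $1/2$ on $\mathcal P$. There is thus a real
$p\in\mathcal P$ with $PSp=\kappa$ and $\norm p\leq2\norm\kappa=n/2$. Let
$\varphi=Sp$ and $\psi=Sp-p$. Then $\norm{\omega\psi}\leq1/2$ and
\[
\varphi-\kappa=(\id-P)\varphi=(\id-P)\psi=WW^*\psi.
\]
Taking transforms, we find
\[
1-\widehat\varphi=\Theta\cdot\bigl(1-\widehat{W^*\psi}\bigr).
\]
By \eqref{Causal}, $\abs{\widehat{W^*\psi}}\leq1/\sqrt2$. Hence the only root of
$1-\widehat\varphi$ with $\Real z>-r$ is $0$, with multiplicity $M$.

\emph{Step 4: clearing denominators.} For integers $j\geq0$ and $0<t<1$, we have
$S_\infty p(j+t)=\sum_{k<n}c_k(j)t^k$, where each $c_k$ is a real polynomial of
degree less than $M$. Put $\lambda=z+2r$. For $k<n$, integration by parts gives
$\lambda^n\int_0^1t^ke^{-\lambda t}\dd t
=\alpha_k(\lambda)+\beta_k(\lambda)e^{-\lambda}$, with real polynomials
$\alpha_k,\beta_k$ of degree less than $n$. Therefore
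\[
\lambda^n\widehat\varphi(z)=\sum_{k<n}
\bigl(\alpha_k(\lambda)+\beta_k(\lambda)e^{-\lambda}\bigr)
\sum_jc_k(j)e^{-j\lambda}.
\]
If $S$ is the truncated operator, $j$ runs from $0$ to $m-1$. Then
$f=\lambda^n(1-\widehat\varphi)$ belongs to $\Q_{n,m}$ and is of retarded type.
If $S=S_\infty$, the sum runs over all $j\geq0$ and equals a polynomial in
$e^{-\lambda}$ of degree less than $M$ divided by $(1-e^{-\lambda})^M$. Then
\[
f=\lambda^n(1-e^{-\lambda})^M(1-\widehat\varphi)\in\Q_{n,M}\subset\Q_{n,m}.
\]
The factors $\lambda$ and $1-e^{-\lambda}$ do not vanish for $\Real z>-r$, so
$f$ has the required roots.
\end{proof}

\end{document}
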